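# TESTS BETWEEN CONVEX SETS AND THE ATTAINMENT OF CONVOLUTION BOUNDS, WITH APPLICATIONS TO MIXTURE AND MISSING DATA MODELS

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classifications:** Primary 62G05, 62G20; Secondary 60B12, 62F12.

**Key Words and Phrases:** convex nuisance model, convolution theorem, efficient information, Hellinger distance, nonmeasurable estimators, semiparametric mixtures, strict differentiability.

## ABSTRACT

We determine when the Gaussian bound of the convolution theorem is attained, locally uniformly, in dominated i.i.d. models that become convex when a Euclidean parameter θ is fixed. The convex pieces are assumed to move with θ in a locally Lipschitz way. The parameter to be estimated is continuous, includes θ, is affine for fixed θ, and takes values in a Banach space.

In finite dimensions, an estimator with prescribed influence functions exists if and only if the parameter is strictly Hellinger differentiable with these functions as continuously varying gradients. In infinite dimensions, for gradients that have tight Gaussian limits and vary continuously in the associated norm, the only further requirement is that some estimator be locally uniformly √n-tight.

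In identifiable models that are affine in the nuisance parameter and continuously differentiable in θ, with nonsingular efficient information, it follows that θ has a locally uniformly efficient estimator if and only if that information is continuous. This needs no preliminary estimator, estimator of the score, entropy bound or rate for the nuisance parameter. If densities with the same θ have uniformly bounded ratios, the continuity is automatic for θ outside a meagre set.

## Outline

0. Introduction
1. Differentiability and Testing
2. An Existence Theorem
3. Attainment of the Convolution Bound
4. Examples
5. Proofs for Section 1

## 0. Introduction

Van der Vaart and Wellner (1989), cited below as [VW], divide efficiency theory into two problems: finding lower bounds (their Question A) and finding estimators that reach them (their Question B). For locally asymptotically normal models they answer the first in any Banach space. The limit law of a regular estimator, measurable or not, has a specific Gaussian law as a convolution factor. This paper concerns the second problem:

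*Which properties of the model and the parameter decide whether that Gaussian law is the limit of an estimator?*

Differentiability is necessary under mild conditions (van der Vaart (1991)), but it is not sufficient. Ritov and Bickel (1990) exhibit smooth parameters with positive information that cannot be estimated at any polynomial rate.

The general positive results assume that auxiliary estimators are already available. Bickel (1982), who recognized the role of convexity in the nuisance parameter, and Schick (1986) start from a √n-consistent estimator and a suitable estimator of the score. Klaassen (1987) shows that, given the former, estimating the influence function is both necessary and sufficient. Likelihood methods use Donsker conditions instead; see van der Laan (1995) for convex models and van der Vaart (1996) for semiparametric mixtures. For infinite-dimensional parameters, Klaassen and Putter (2005) assume efficient estimators in submodels, and Luedtke and Chung (2024) assume rates for nuisance estimators.

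Conditions on the model alone are known for rates of convergence. For a real linear functional on a convex model, Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019) show that two-point bounds give the minimax risk up to a constant factor.

We obtain the exact limit law, and we allow the model to be a Euclidean family of convex sets, so that it need not itself be convex. This class contains regular parametric models, convex models and semiparametric mixture models. For finite-dimensional parameters our conditions involve no estimator, and they are necessary as well as sufficient. In infinite dimensions we show how to turn any locally uniformly √n-tight estimator into an efficient one.

The idea is as follows. Let ψ be a bounded approximation to the desired influence function of ν. The remainder $r(Q)=\nu(Q)-Q\psi$ then has a small local Lipschitz constant ε in the Hellinger distance. The pair $(\theta,r/\varepsilon)$ has convex level sets and a Lipschitz constant that does not depend on ε. Tests between convex sets, in the manner of Le Cam (1973, 1986) and Birgé (1983, 2006), estimate this pair to within $D/\sqrt n$. The constant $D$ is far from sharp, but the resulting error in $r$ is only $D\varepsilon/\sqrt n$. Adding the sample mean of ψ gives a nearly efficient estimator. To let ε tend to zero without knowing how fast the true law can be located, we allow the procedure to abstain.

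Section 1 has the definitions and two lemmas, whose proofs are deferred to section 5. Section 2 characterizes the attainable influence functions, and section 3 translates the result into a condition on the information bound. Section 4 treats mixtures and the missing data example of [VW]. Our results are existence theorems for dominated i.i.d. models. We do not address computation or the Markov chain example of [VW].

## 1. Differentiability and Testing

### 1.1. Definitions and necessary conditions

Let $(\mathcal X,\mathcal A,\mu)$ be a probability space with $\mathcal A$ countably generated. Let $\mathcal P$ be a set of laws $Q$ with $\mu$-densities $q$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\mu)$. The model $\mathcal P$ is separable under the metric
$$H(Q,Q')=\|\sqrt q-\sqrt{q'}\|_{L_2(\mu)} .$$
Its open balls are denoted by $U(P,\rho)$. The symbol $|\cdot|$ denotes the maximum norm on Euclidean spaces.

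Throughout, $\mathbf B$ is a Banach space and $\nu:\mathcal P\to\mathbf B$ is continuous. Estimators are arbitrary maps $T_n:\mathcal X^n\to\mathbf B$. Weak convergence $\Rightarrow$ and tightness are those of [VW], definitions 1.2 and 1.3, and probabilities are outer probabilities where necessary.

An asymptotic statement holds *locally uniformly at $P$* if it holds under $Q_n^n$ for every sequence $Q_n\to P$ in $\mathcal P$, however slowly the sequence converges. We then write $\mathbb G_n=\sqrt n(\mathbb P_n-Q_n)$, where $\mathbb P_n$ is the empirical measure.

**Definition 1.1.** A real function κ on $\mathcal P$ is *strictly differentiable at $P$ with gradient* $\ell\in L_2^0(P)$ if

$$\kappa(Q)-\kappa(Q')=2\langle \ell\sqrt p,\sqrt q-\sqrt{q'}\rangle+o(H(Q,Q'))\qquad\text{as }Q,Q'\to P. \tag{1}$$

Let $\operatorname{lip}_P\kappa$ be the limit, as $\rho\downarrow0$, of the Lipschitz constant of κ on $U(P,\rho)$. Then (1) implies $\operatorname{lip}_P\kappa\le2\|\ell\|_{L_2(P)}$. For bounded $f$, factoring $q-q'$ shows that $Q\mapsto Qf$ is strictly differentiable with gradient $f-Pf$.

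Let $\mathbb G_P$ be the isonormal process on $L_2^0(P)$. Call a bounded operator $A:L_2^0(P)\to\mathbf B$ *Gaussian* if there is a tight random element $\mathbb G_PA$ with $b^*\mathbb G_PA=\mathbb G_P(A^Tb^*)$ a.s. for each $b^*\in\mathbf B^*$. Equivalently, there is a tight centered Gaussian law with variances $\|A^Tb^*\|^2$. Put
$$\tau_P(A)=(E\|\mathbb G_PA\|^2)^{1/2}\ \ge\ \|A\| .$$

A *simple* function $\psi:\mathcal X\to\mathbf B$, meaning a measurable one with finitely many values, is identified with the operator $h\mapsto P(h\psi)$. We use two standard facts about these operators.

* Every Gaussian $A$ is a $\tau_P$-limit of simple functions with values in its range. To see this, condition $\mathbb G_PA$ on the variables $\mathbb G_P(1_C-P(C))$, with $C$ running through finer and finer finite partitions, and use martingale convergence.
* For tight centered Gaussian laws, weak convergence implies convergence of the second moment of the norm, by Fernique's inequality.

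**Definition 1.2.** The estimator $T_n$ *has influence operator $A$ at $P$* if, for every simple ψ, locally uniformly at $P$,

$$\sqrt n\,(T_n-\nu(Q_n))-\mathbb G_n\psi\ \Rightarrow\ \mathbb G_P(A-\psi). \tag{2}$$

This is locally uniform asymptotic linearity, phrased so that the influence function at $P$ need not be integrable under $Q_n$. Taking $\psi=0$ shows that $T_n$ is regular in the sense of [VW], with limit $\mathbb G_PA$.

**Lemma 1.1.** Let $\mathcal P_0\subset\mathcal P$. Suppose that $\sqrt n(T_n-\nu(Q_n))\Rightarrow\mathbb Z_P$ locally uniformly at every $P\in\mathcal P_0$, where $\mathbb Z_P$ is tight, centered and Gaussian. Then:

A. $\operatorname{lip}_P(b^*\nu)\le2(\operatorname{Var}b^*\mathbb Z_P)^{1/2}$ for all $P\in\mathcal P_0$ and $b^*\in\mathbf B^*$.

B. The law of $\mathbb Z_P$ is a weakly continuous function of $P\in\mathcal P_0$.

### 1.2. Convex fibres and an estimator that may abstain

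Let $\theta:\mathcal P\to\mathbb R^k$ be a continuous linear function of ν, and let $\mathcal P_t=\{Q\in\mathcal P:\theta(Q)=t\}$ be its fibres. The case $k=0$, with a single fibre, is allowed. The structural hypotheses are the following.

**(M1)** Each $\mathcal P_t$ is convex, and ν is affine on it.

**(M2)** At the point $P$ there are $K,\delta>0$ such that, whenever $Q\in U(P,\delta)$ and $|t-\theta(Q)|<\delta$, some $Q'\in\mathcal P_t$ satisfies $H(Q,Q')\le K|t-\theta(Q)|$.

**Lemma 1.2.** Assume (M1). Given $k$, $d$, $L\ge1$ and $\alpha\in(0,1)$, there is $D=D(k,d,L,\alpha)\ge2$ with the following property. Let $r:\mathcal P\to\mathbb R^d$ be affine on each fibre. Suppose that θ is $L$-Lipschitz and $r$ is ε-Lipschitz on $U(P,4\rho)$, where $\varepsilon,\rho>0$.

Then for all sufficiently large $n$ there is a measurable statistic $\hat r$, with finitely many values in $\mathbb R^d\cup\{\dagger\}$, such that every $Q\in\mathcal P$ with

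$$\theta(Q)\in\alpha n^{-1/2}\mathbb Z^k,\qquad |\theta(Q)|\vee|r(Q)|\le n \tag{3}$$

satisfies:

A. $Q^n\big(\hat r\ne\dagger,\ \sqrt n\,|\hat r-r(Q)|>D\varepsilon\big)\le\alpha$.

B. $Q^n(\hat r=\dagger)\le\alpha$, provided that $Q\in U(P,3\rho)$.

The value † means abstention. Two features of the lemma are essential below: $D$ does not depend on ε or ρ, and part A holds even when $Q$ lies outside the ball.

## 2. An Existence Theorem

**Theorem 2.1.** Let $\mathcal P_0\subset\mathcal P$. Assume (M1), and (M2) at every $P\in\mathcal P_0$. For each such $P$ let $A_P$ be a Gaussian operator. There is a single estimator sequence with influence operator $A_P$ at every $P\in\mathcal P_0$ if and only if:

(i) For all $P\in\mathcal P_0$ and $b^*\in\mathbf B^*$, the function $b^*\nu$ is strictly differentiable at $P$ with gradient $A_P^Tb^*$.

(ii) For every simple ψ, the function $P\mapsto\tau_P(A_P-\psi)$ is continuous on $\mathcal P_0$.

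(iii) For some estimator $\tilde T_n$, the sequence $\sqrt n(\tilde T_n-\nu(Q_n))$ is tight, locally uniformly at every $P\in\mathcal P_0$.

If $\dim\mathbf B<\infty$, then (i) and (ii) alone are sufficient. The estimator can be taken Borel measurable if $\dim\mathbf B<\infty$ or if $\tilde T_n$ is Borel measurable.

**Remark 2.1.** For $\mathbf B=\mathbb R^d$ we have $A_Ph=P(h\ell_P)$ for an influence function $\ell_P$. Since simple functions are dense, (ii) then says that $P\mapsto\ell_P\sqrt p$ is continuous into $L_2(\mu)^d$. In particular it does not depend on the norm chosen on $\mathbb R^d$.

**Remark 2.2.** Some structural hypothesis is needed. On a set of uniformly bounded densities, $\int q^2$ satisfies (i) and (ii). Yet it need not have any √n-consistent estimator (Ritov and Bickel (1990)).

**Remark 2.3.** Local uniformity is closer to pointwise convergence than it may appear. Suppose that $\mathcal P$ is complete, $\mathbf B$ is separable, $T_n$ is measurable, and $\sqrt n(T_n-\nu(P))$ has a limit law under each fixed $P$. For each $n$ its law is continuous in $P$. By Osgood's theorem, the convergence is then locally uniform at a residual set of points.

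**Proof of theorem 2.1.** *Necessity.* Condition (iii) follows from (1.2) with $\psi=0$. Now apply lemma 1.1 to the estimator $T_n-\mathbb P_n\psi$ of $\nu(Q)-Q\psi$. Part B gives (ii). Part A shows that $Q\mapsto b^*(\nu(Q)-Q\psi)$ has $\operatorname{lip}_P$ at most $2\|b^*\|\tau_P(A_P-\psi)$. Hence the remainder in (1.1), for $\kappa=b^*\nu$ and $\ell=A_P^Tb^*$, is at most
$$\{4\|b^*\|\tau_P(A_P-\psi)+o(1)\}H(Q,Q').$$
Since ψ is arbitrary, (i) follows.

*Sufficiency.* We proceed in five steps.

**Step 1. Finite-rank approximations.** If $\mathbf B$ is finite-dimensional, identify it with $(\mathbb R^d,|\cdot|)$ and put $\mathbf B_0=\mathbf B$, $\Phi_j=I$, $d_j=d$ and $\tilde T_n=0$.

Otherwise let $\mathbf B_0$ be the closed span of $\nu(\mathcal P)$ and the ranges of the $A_P$. It is separable. Indeed $\nu(\mathcal P)$ is separable, and by (ii) and the Lindelöf property, countably many simple functions suffice to approximate all the $A_P$.

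By the Bartle–Graves theorem (Michael (1956), proposition 7.2), the quotient map $\pi:\mathbf B\to\mathbf B/\mathbf B_0$ has a continuous homogeneous right inverse $S$. The map $R(x)=x-S\pi x$ takes values in $\mathbf B_0$, and
$$\sqrt n\,(R(\tilde T_n)-\nu(Q))=R\big(\sqrt n\,(\tilde T_n-\nu(Q))\big).$$
Continuous maps preserve tightness, so we may assume that $\tilde T_n\in\mathbf B_0$.

Embed $\mathbf B_0$ isometrically in $C[0,1]$, and let $\Phi_j$ be linear interpolation at $d_j=2^j+1$ equally spaced nodes. In either case $\|\Phi_j\|\le1$, $\Phi_j\to I$ uniformly on compacts, and the range of $\Phi_j$ is isometric to $(\mathbb R^{d_j},|\cdot|)$.

Finally, ν is Lipschitz near each $P\in\mathcal P_0$. By (i), difference quotients along any pairs tending to $P$ are weakly bounded, and hence they are bounded. It follows that θ is Lipschitz near $P$ too.

**Step 2. Local procedures.** Put $\alpha_j=2^{-j}$. For $P\in\mathcal P_0$ and $j\ge1$ choose, in this order,
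$$L>1\vee\operatorname{lip}_P\theta,\qquad D=D(k,d_j,L,\alpha_j),\qquad \varepsilon=\alpha_j/D,$$
and a simple $\mathbf B_0$-valued ψ with $\tau_P(A_P-\psi)<\varepsilon/3$. The map
$$r(Q)=\Phi_j(\nu(Q)-Q\psi)$$
is affine on fibres. By (i), each of its finitely many coordinates has $\operatorname{lip}_P\le2\varepsilon/3$.

Choose ρ so small that the hypotheses of lemma 1.2 hold and, using (ii),

$$\tau_{P'}(A_{P'}-\psi)\le\alpha_j\qquad\text{for all }P'\in\mathcal P_0\cap U(P,4\rho). \tag{a}$$

For each $j$, countably many of the balls $U(P,\rho)$ cover $\mathcal P_0$. Label the corresponding objects $P_{ji},\rho_{ji},\psi_{ji},r_{ji}$, for $i\ge1$. Let $\hat r_{ji}$ be the statistic of lemma 1.2 with $\alpha=\alpha_j$.

**Step 3. The estimator.** Set aside $\lfloor n^{1/4}\rfloor$ observations as a pilot sample. This has no effect on (1.2), so we continue to write $n$, $\mathbb P_n$ and $\mathbb G_n$ for the remaining observations.

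From the pilot sample construct a finitely valued $\tilde P$ with $H(\tilde P,P)\to0$ in probability, locally uniformly at every $P$. For pilot size $m$, one may use the minimum distance estimator of Yatracos (1985) over the first $m$ terms of a dense sequence in $\mathcal P$. Its expected $L_1$ error is at most three times the approximation error plus $O(\sqrt{\log m/m})$; see Devroye and Lugosi (2001), chapter 6.

Let $i(j)$ be the least $i$ with $\tilde P\in U(P_{ji},\rho_{ji})$, or ∞ if there is none. Write $\psi_j,r_j,\hat r_j$ for the objects with index $(j,i(j))$.

For simple φ put
$$\tau_{n,Q}(\phi)=\big(E_Q\|\sqrt n(\mathbb P_n-Q)\phi\|^2\big)^{1/2}.$$
By the multinomial central limit theorem and boundedness of fourth moments, this tends to $\tau_Q(\phi)$ uniformly in $Q$. The limit is a continuous function of finitely many cell probabilities. Let $\hat\tau(\phi)$ be its value at the empirical measure of the pilot sample.

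We can therefore choose integers $J_n\to\infty$ so slowly that the following hold for all indices $j,i,i'\le J_n$:

* The statistic $\hat r_{ji}$ is defined, and $\|\psi_{ji}\|_\infty\le n^{1/4}$.
* With probability tending to one, uniformly in $Q$, all the functions $\phi=\psi_{j+1,i'}-\psi_{ji}$ simultaneously satisfy $|\hat\tau(\phi)-\tau_{n,Q}(\phi)|\le2^{-J_n}$.

Let $J$ be the largest $j\le J_n$ such that $i(1),\dots,i(j)\le J_n$ and
$$\hat\tau(\psi_{l+1}-\psi_l)\le3\alpha_l\qquad\text{for all }l<j.$$
Thus $J$ depends only on the pilot sample. Let $\hat\jmath$ be the largest $j\le J$ with $\hat r_j\ne\dagger$, and set

$$T_n'=\Phi_{\hat\jmath}\,\mathbb P_n\psi_{\hat\jmath}+\hat r_{\hat\jmath}+(I-\Phi_{\hat\jmath})\tilde T_n . \tag{b}$$

Put $T_n'=0$ if $J$ or $\hat\jmath$ does not exist. Let $T_n$ be the first term of a fixed dense sequence in $\mathbf B_0$ that lies within $\operatorname{dist}(T_n',\mathbf B_0)+1/n$ of $T_n'$. The assertions about measurability are clear from this construction.

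**Step 4. Behavior of the pilot sample.** Fix $P\in\mathcal P_0$ and $Q_n\to P$. Below, $K$ denotes constants that may depend on $P$, but not on $n$ or $j$.

For fixed $j$, the point $P$ lies in one of the open balls $U(P_{ji},\rho_{ji})$. With probability tending to one, $i(j)$ is at most the index of that ball. Only finitely many radii are then in play, so that, again with probability tending to one,

$$P\in U(P_{j,i(j)},2\rho_{j,i(j)}),\qquad \tau_P(A_P-\psi_j)\le\alpha_j . \tag{c}$$

The second statement follows from the first by (a).

Consequently $\tau_P(\psi_{j+1}-\psi_j)\le\frac32\alpha_j$. Since $\hat\tau(\phi)\to\tau_P(\phi)$ in probability for each fixed φ, we get $J\to\infty$ in probability. Moreover, with probability tending to one,

$$\tau_{n,Q_n}(\psi_{j+1}-\psi_j)\le4\alpha_j\quad(j<J),\qquad \max_{j\le J}\tau_{n,Q_n}(\psi_j)\le K . \tag{d}$$

The last bound follows by summation, because $\psi_1$ is one of finitely many functions.

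Fix $j_0$. From now on we condition on a pilot sample for which $J\ge j_0$, (d) holds, and (c) holds at $j=j_0$. By (d),

$$E\max_{j_0\le j\le J}\|\mathbb G_n(\psi_j-\psi_{j_0})\|\le8\alpha_{j_0}. \tag{e}$$

**Step 5. The remainder and the limit.** By (M2), for large $n$ and every $j\le J$ there is $Q_{nj}\in\mathcal P$ with
$$\theta(Q_{nj})\in\alpha_jn^{-1/2}\mathbb Z^k,\qquad \sqrt n\,H(Q_n,Q_{nj})\le K\alpha_j .$$
The probabilities of any event under the $n$-fold products of $Q_n$ and $Q_{nj}$ therefore differ by at most $K\alpha_j$.

For bounded $f$ we have
$$|(Q'-Q)f|\le2H(Q,Q')\|f\|_{L_2(Q)}+H^2(Q,Q')\|f\|_\infty .$$
Apply this to $f=b^*(\psi_j-Q_n\psi_j)$ with $\|b^*\|\le1$. Together with (d), the bound $\|\psi_j\|_\infty\le n^{1/4}$ and the Lipschitz property of ν near $P$, it gives
$$\sqrt n\,\|r_j(Q_n)-r_j(Q_{nj})\|\le K\alpha_j .$$
For large $n$, all the $Q_{nj}$ satisfy (1.3). Since $D\varepsilon=\alpha_j$, part A of lemma 1.2 yields

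$$Q_n^n\big(\hat r_j\ne\dagger,\ \sqrt n\,\|\hat r_j-r_j(Q_n)\|>K\alpha_j\big)\le K\alpha_j\qquad(j\le J). \tag{f}$$

This does not require $Q_n$ to lie in the ball selected at level $j$.

At the fixed level $j_0$, (c) shows that $Q_{nj_0}$ eventually lies in the selected ball of radius $3\rho_{j_0,i(j_0)}$. Part B of the lemma gives $Q_n^n(\hat r_{j_0}=\dagger)\le K\alpha_{j_0}$. Sum (f) over $j\ge j_0$ and average over the pilot sample. As $j_0$ is arbitrary,

$$\hat\jmath\to\infty,\qquad \sqrt n\,(\hat r_{\hat\jmath}-r_{\hat\jmath}(Q_n))\to0\qquad\text{in probability.} \tag{g}$$

By (b),
$$\sqrt n\,(T_n'-\nu(Q_n))=\Phi_{\hat\jmath}\mathbb G_n\psi_{\hat\jmath}+\sqrt n\,(\hat r_{\hat\jmath}-r_{\hat\jmath}(Q_n))+(I-\Phi_{\hat\jmath})\sqrt n\,(\tilde T_n-\nu(Q_n)).$$
The second term tends to zero by (g). The third vanishes in finite dimensions, and otherwise tends to zero by (g) and (iii). The first equals
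$$\mathbb G_n\psi_{j_0}+(\Phi_{\hat\jmath}-I)\mathbb G_n\psi_{j_0}+\Phi_{\hat\jmath}\mathbb G_n(\psi_{\hat\jmath}-\psi_{j_0}).$$
The sequence $\mathbb G_n\psi_{j_0}$ is tight, so (e) and (g) give, for every $\delta>0$,

$$\lim_{j_0\to\infty}\limsup_{n\to\infty}\Pr{}^*\big(\|\sqrt n\,(T_n'-\nu(Q_n))-\mathbb G_n\psi_{j_0}\|>\delta\big)=0. \tag{h}$$

In particular $\sqrt n\operatorname{dist}(T_n',\mathbf B_0)\to0$ in probability, so (h) also holds for $T_n$.

Let ψ be simple. Given the pilot sample, $\mathbb G_n(\psi_{j_0}-\psi)$ is asymptotically distributed as $\mathbb G_P(\psi_{j_0}-\psi)$, since $\psi_{j_0}$ ranges over a finite set. By (c), the latter is within $\alpha_{j_0}$ of $\mathbb G_P(A_P-\psi)$ in quadratic mean. Now (1.2) follows from (h) and the bounded Lipschitz criterion of [VW], corollary 1.5. □

## 3. Attainment of the Convolution Bound

We now replace strict differentiability by a condition on the bound itself. Let $\mathcal P=\{P_{\theta,\eta}:\theta\in\Theta,\ \eta\in\mathcal H\}$, with $\Theta\subset\mathbb R^k$ open and $\mathcal H$ convex. As before, ν is continuous on $\mathcal P$ and θ is a continuous linear function of ν. Assume:

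**(A1)** The parametrization is one-to-one, and $P_{\theta,\eta}$ and $\nu(P_{\theta,\eta})$ are affine in η.

**(A2)** For each η, the maps $\theta\mapsto\sqrt{p_{\theta,\eta}}\in L_2(\mu)$ and $\theta\mapsto\nu(P_{\theta,\eta})$ are differentiable. Their derivatives $\dot s_Q$ and $\partial\nu_Q$ at $Q=P_{\theta,\eta}$ are continuous functions of $Q\in\mathcal P$.

Since square roots of densities are nonnegative, $\dot s_Q=0$ a.e. on $\{q=0\}$.

A curve $t\mapsto P_{\theta+tu,\eta}$, $0\le t\le1$, has speed $O(|u|)$ while it is near $P$. If it starts near $P$ and $u$ is small, it therefore stays near $P$. By the mean value inequality, as $P_{\theta,\eta}\to P$ and $u\to0$,

$$\sqrt{p_{\theta+u,\eta}}-\sqrt{p_{\theta,\eta}}=\dot s_Pu+o(|u|),\qquad \nu(P_{\theta+u,\eta})-\nu(P_{\theta,\eta})=\partial\nu_Pu+o(|u|). \tag{1}$$

Thus (M1) holds, and (M2) holds everywhere.

For $Q=P_{\theta,\eta}$ consider the pairs

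$$x=2\dot s_Qu+\sum_jc_j\frac{q_j-q}{\sqrt q},\qquad \dot\nu=\partial\nu_Qu+\sum_jc_j(\nu(Q_j)-\nu(Q)). \tag{2}$$

Here the sums are finite, $Q_j=P_{\theta,\eta_j}\ll Q$, and $\int q_j^2/q\,d\mu<\infty$. The vectors $x$ are scores multiplied by $\sqrt q$, and they form a linear space $\mathbb T_Q$. Put
$$Q_t=P_{\theta+tu,\ \eta+t\sum c_j^+(\eta_j-\eta)},\qquad Q_t'=P_{\theta,\ \eta+t\sum c_j^-(\eta_j-\eta)} .$$
By (1) and dominated convergence, as $t\downarrow0$,

$$2\big(\sqrt{q_t}-\sqrt{q_t'}\big)/t\to x,\qquad (\nu(Q_t)-\nu(Q_t'))/t\to\dot\nu. \tag{3}$$

Let $\sigma_Q(b^*)$ be the least constant with $|b^*\dot\nu|\le\sigma_Q(b^*)\|x\|$ for all pairs (2), or ∞ if there is none. When it is finite, $b^*\dot\nu=\langle e_Q,x\rangle$ for a unique $e_Q=e_Q(b^*)\in\overline{\mathbb T}_Q$, and $\|e_Q\|=\sigma_Q(b^*)$. The function $e_Q/\sqrt q$ is the efficient influence function of $b^*\nu$.

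We say that *the bound exists at $P$* if there is a tight centered Gaussian $\mathbb Z_P$ with $\operatorname{Var}b^*\mathbb Z_P=\sigma_P^2(b^*)$ for all $b^*$. This is the element $\mathbb Z_0$ of [VW], theorems 2.1 and 3.1. For the use of one-sided nuisance paths, see van der Vaart (1998), section 25.3.

**Theorem 3.1.** Assume (A1) and (A2), and suppose that the bound exists at every point of $\mathcal P_0\subset\mathcal P$. There is an estimator with

$$\sqrt n\,(T_n-\nu(Q_n))\Rightarrow\mathbb Z_P\qquad\text{locally uniformly at every }P\in\mathcal P_0 \tag{4}$$

if and only if:

(i) $\limsup_{Q\to P}\sigma_Q(b^*)\le\sigma_P(b^*)$ for all $P\in\mathcal P_0$ and $b^*\in\mathbf B^*$, where $Q$ ranges over $\mathcal P$.

(ii) The law of $\mathbb Z_P$ is weakly continuous on $\mathcal P_0$.

(iii) Condition (iii) of theorem 2.1 holds.

If $\dim\mathbf B<\infty$, then (i) and (ii) suffice and $T_n$ can be taken measurable.

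For $\nu=\theta$, define the efficient information $I_Q$ by letting $u^TI_Qu$ be the infimum of $\|x\|^2$ in (2) for fixed $u$. When $I_Q$ is nonsingular, the bound is $N(0,I_Q^{-1})$.

**Corollary 3.1.** Assume (A1) and (A2) with $\nu=\theta$. There is one measurable estimator of θ that is locally uniformly efficient at every point where $I$ is nonsingular and continuous. If $I$ is nonsingular everywhere, then an estimator that is locally uniformly efficient everywhere exists if and only if $I$ is continuous.

**Corollary 3.2.** Let $\mathcal P$ be convex and ν affine. Suppose that the bound exists everywhere and that its law is continuous. If some estimator is locally uniformly √n-tight everywhere, then some estimator satisfies (4) with $\mathcal P_0=\mathcal P$.

Both corollaries are immediate, the second with $k=0$. In the next one, continuity of the information is a conclusion.

**Corollary 3.3.** Assume (A1) and (A2) with $\nu=\theta$, and suppose that $p_{\theta,\eta}\le Kp_{\theta,\eta'}$ for a constant $K$ and all $\theta,\eta,\eta'$. Then there is a dense $G_\delta$ set $\Theta_0\subset\Theta$ such that $I$ is continuous at $P_{\theta,\eta}$ for all $\theta\in\Theta_0$ and all $\eta\in\mathcal H$. Hence one estimator is locally uniformly efficient at all such points where $I$ is nonsingular.

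**Proof.** Let $N_Q$ be the closure of the set of vectors $x$ in (2) with $u=0$, so that
$$u^TI_Qu=\operatorname{dist}^2(2\dot s_Qu,N_Q).$$
For fixed $c_j$ and $\eta_j$, such a vector is dominated by a multiple of $\sqrt q$ and depends continuously on $Q$. Thus $Q\mapsto\operatorname{dist}(f,N_Q)$ is upper semicontinuous for each $f\in L_2(\mu)$, and so is $u^TI_Qu$.

Fix $\eta_*$ and put $N_\theta=N_{P_{\theta,\eta_*}}$. Let $\Theta_0$ be the set of common continuity points of the functions $\theta\mapsto\operatorname{dist}(f,N_\theta)$. It suffices to use a countable dense set of $f$, so $\Theta_0$ is a dense $G_\delta$.

Let $Q_m\to P$, with $\theta_m=\theta(Q_m)\to\theta\in\Theta_0$. If $f\perp N_\theta$, then the projection of $f$ on $N_{\theta_m}$ tends to zero. Hence weak limits of sequences $g_m\in N_{\theta_m}$ lie in $N_\theta$.

Now $N_{Q_m}=w_mN_{\theta_m}$, where $w_m=(p_{\theta_m,\eta_*}/q_m)^{1/2}$ and $0/0=1$. The $w_m$ are bounded away from 0 and ∞. On $\{p>0\}$ they converge in measure to the corresponding function $w$ for $P$.

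Write the projection of $2\dot s_{Q_m}u$ on $N_{Q_m}$ as $w_mg_m$. The $g_m$ are bounded. Along any subsequence on which $g_m\to g$ weakly, we have $1_{\{p>0\}}w_mg_m\to wg\in N_P$ weakly. Weak lower semicontinuity of the norm gives $\liminf u^TI_{Q_m}u\ge u^TI_Pu$. □

**Proof of theorem 3.1.** Suppose that (4) holds. Then (iii) is obvious and (ii) is part B of lemma 1.1. By part A, for each $\varepsilon>0$ the function $b^*\nu$ is $2(\sigma_P(b^*)+\varepsilon)$-Lipschitz on an open ball about $P$. By (3), $\sigma_Q(b^*)\le\sigma_P(b^*)+\varepsilon$ on that ball. This proves (i).

Conversely, assume (i) and (ii). For $P\in\mathcal P_0$, the map $x\mapsto\dot\nu$ is bounded, by uniform boundedness, and extends to $\overline{\mathbb T}_P$. Let $A_Ph$ be its value at the projection of $h\sqrt p$ on $\overline{\mathbb T}_P$. Then $A_P^Tb^*=e_P/\sqrt p$, and $\mathbb G_PA_P$ has the law of $\mathbb Z_P$. It is enough to verify conditions (i) and (ii) of theorem 2.1 for these operators.

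**Strict differentiability.** Fix $P=P_{\theta_0,\eta_0}\in\mathcal P_0$ and $b^*$, and put $\kappa=b^*\nu$ and $\sigma=\sigma_P(b^*)$. Let $Q_m=P_{\theta_m,\zeta_m}$ and $Q_m'=P_{\theta_m+u_m,\zeta_m'}$ tend to $P$. Then $\theta_m\to\theta_0$, $u_m\to0$, and by (1), $Q_m''=P_{\theta_m,\zeta_m'}\to P$. With $y_m=2(\sqrt{q_m'}-\sqrt{q_m})$, we must show that

$$\kappa(Q_m')-\kappa(Q_m)=\langle e_P,y_m\rangle+o(\|y_m\|). \tag{a}$$

Given $\varepsilon>0$, choose $x^0\in\mathbb T_P$ with $\|x^0-e_P\|\le\varepsilon$. Suppose it is given by (2) with data $u$, $c_j$, $\eta_j$, for $1\le j\le l$. Let $\bar\eta$ be the average of $\eta_0,\dots,\eta_l$, and put
$$R_m=(1-\delta_m)\frac{Q_m+Q_m''}{2}+\delta_mP_{\theta_m,\bar\eta},\qquad x_m^0=2\dot s_{R_m}u+\sum_jc_j\frac{p_{\theta_m,\eta_j}-p_{\theta_m,\eta_0}}{\sqrt{r_m}},$$
where $r_m$ is the density of $R_m$. Each component of the mixture $R_m$ has a bounded density with respect to $R_m$, so $x_m^0\in\mathbb T_{R_m}$.

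If $\delta_m=\delta$ is held fixed, the sum in $x_m^0$ is dominated by a multiple of $\sqrt{p_{\theta_m,\bar\eta}}$. It therefore converges in $L_2(\mu)$ to
$$\sum_jc_j\,\frac{p_{\theta_0,\eta_j}-p}{\sqrt{(1-\delta)p+\delta p_{\theta_0,\bar\eta}}}.$$
As $\delta\downarrow0$, this converges to the corresponding sum in $x^0$. Hence we can let $\delta_m\downarrow0$ so slowly that $x_m^0\to x^0$. We also have $R_m\to P$.

By (i), $e_{R_m}$ exists for large $m$ and $\limsup\|e_{R_m}\|\le\sigma$. The formula for $\dot\nu$ in (2) shows that $\langle e_{R_m},x_m^0\rangle\to\langle e_P,x^0\rangle$. Thus $\liminf\langle e_{R_m},e_P\rangle\ge\sigma^2-2\varepsilon\sigma$, and

$$\limsup_m\|e_{R_m}-e_P\|^2\le4\varepsilon\sigma. \tag{b}$$

Next put
$$x_m=2\dot s_{R_m}u_m+\frac{q_m''-q_m}{\sqrt{r_m}}\in\mathbb T_{R_m},\qquad a_m=\frac{\sqrt{q_m}+\sqrt{q_m''}}{2\sqrt{r_m}},$$
with $0/0=0$. Then $0\le a_m\le(1-\delta_m)^{-1/2}$, and $a_m\to1$ in measure on $\{p>0\}$. Since $\dot s_P$ vanishes off that set, (1) gives

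$$x_m=a_my_m+o(|u_m|),\qquad \kappa(Q_m')-\kappa(Q_m)=\langle e_{R_m},x_m\rangle+o(|u_m|). \tag{c}$$

Condition (i), applied to the coordinates of θ, gives $|u_m|=O(\|x_m\|)$. By (c) it follows that $|u_m|=O(\|y_m\|)$ and $\|x_m\|\le(1+o(1))\|y_m\|$. Therefore
$$\kappa(Q_m')-\kappa(Q_m)-\langle e_P,y_m\rangle=\langle e_{R_m}-e_P,x_m\rangle+\langle(a_m-1)e_P,y_m\rangle+o(\|y_m\|).$$
By dominated convergence, $(a_m-1)e_P\to0$ in $L_2(\mu)$. By (b), the right side is at most $(2\sqrt{\varepsilon\sigma}+o(1))\|y_m\|$ in absolute value. The left side does not depend on ε, so (a) holds.

**Continuity.** Let $P_m\to P$ in $\mathcal P_0$. Apply strict differentiability at $P$ along the paths (3) at $P_m$. This gives
$$\sup\{|\langle e_{P_m}-e_P,x\rangle|:x\in\overline{\mathbb T}_{P_m},\ \|x\|\le1\}\to0 .$$
By (ii), $\|e_{P_m}\|\to\|e_P\|$. Taking $x$ proportional to $e_{P_m}$, we conclude that $e_{P_m}\to e_P$, for every $b^*$.

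For simple ψ, the covariances of $\mathbb G_{P_m}(A_{P_m}-\psi)$ therefore converge to those of $\mathbb G_P(A_P-\psi)$. By (ii) these Gaussian elements form a tight sequence, so they converge weakly. Hence $\tau_{P_m}(A_{P_m}-\psi)\to\tau_P(A_P-\psi)$, and theorem 2.1 applies. □

## 4. Examples

**Example 4.1. (Semiparametric mixtures.)** Let
$$p_{\theta,\eta}(x)=\int p_\theta(x\mid z)\,d\eta(z),$$
where $z$ ranges over a compact metric space $\mathcal Z$, Θ is bounded and open, and $\mathcal H$ is a weakly closed convex set of laws on $\mathcal Z$. Suppose that $s_{\theta z}=\sqrt{p_\theta(\cdot\mid z)}$ and its θ-derivative $\dot s_{\theta z}$ are continuous from $\overline\Theta\times\mathcal Z$ to $L_2(\mu)$. Suppose also that the parametrization is one-to-one on $\overline\Theta\times\mathcal H$.

By compactness the parametrization is a homeomorphism, so θ is continuous on $\mathcal P$. Hellinger differentiability survives the loss of $z$ (Le Cam and Yang (1988)), with derivative
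$$\dot s_{P_{\theta,\eta}}=p_{\theta,\eta}^{-1/2}\int s_{\theta z}\,\dot s_{\theta z}\,d\eta(z).$$
The integral and $p_{\theta,\eta}$ are $L_1$-continuous in $(\theta,\eta)$. The square of the derivative is dominated by $\int|\dot s_{\theta z}|^2d\eta(z)$, which is also $L_1$-continuous and vanishes where $p_{\theta,\eta}=0$. Hence (A2) holds.

Corollary 3.1 therefore applies to every such mixture model, without any sufficient statistic for $z$ or formula for the efficient score. Corollary 3.3 applies when the mixing laws have uniformly bounded density ratios.

For a specific case, take the errors-in-variables model
$$X=Z+\epsilon_1,\qquad Y=e^{\theta Z}+\epsilon_2 .$$
The errors are standard normal, independent of each other and of $Z$, and $Z$ has an unknown density on $[0,1]$ with values in a given interval $[1/K,K]$. The hypotheses above hold, identifiability following by deconvolution.

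The function $Y-e^{\theta X-\theta^2/2}$ has mean zero for every η, so it is orthogonal to all nuisance scores. Its covariance with the score for θ is $E(Ze^{\theta Z})>0$. Thus the efficient information is positive everywhere. By corollary 3.3, a single estimator is efficient at every η and every θ outside a meagre set. By comparison, the estimators of Tsiatis and Ma (2004) for measurement error models are efficient when a working model for η is correct.

**Example 4.2. (Missing marginal data.)** Consider the i.i.d. form of example 4.2 of [VW]. A pair $(X,Y)$ has a law η with an arbitrary density relative to a fixed product measure. Independently of the pair, we observe $(X,Y)$, only $X$, or only $Y$, with known positive probabilities $\lambda_1,\lambda_2,\lambda_3$. Let
$$\nu=(\eta(C))_{C\in\mathcal C}\in\ell^\infty(\mathcal C),$$
where $\mathcal C$ is a countable Vapnik–Chervonenkis class.

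Each $b^*\nu$ is a bounded linear functional of the density, so it equals $\eta f$ for some bounded $f$. Projecting on the tangent space, and on its orthogonal complement, gives two expressions for the bound:
$$\sigma^2=\sup_g\{2\operatorname{Cov}(f,g)-\lambda_1\operatorname{Var}g-\lambda_2\operatorname{Var}E(g\mid X)-\lambda_3\operatorname{Var}E(g\mid Y)\},$$
$$\sigma^2=\inf_{a,b}\Big\{\frac{\operatorname{Var}(f-a(X)-b(Y))}{\lambda_1}+\frac{\operatorname{Var}a(X)}{\lambda_2}+\frac{\operatorname{Var}b(Y)}{\lambda_3}\Big\}.$$
In both we may restrict to bounded functions. Each expression in braces is then continuous in η for the total variation norm. Hence $\sigma^2$ is both lower and upper semicontinuous.

The covariance of the bound is at most $\lambda_1^{-1}$ times that of the η-Brownian bridge. Along convergent sequences of laws, these bridges are tight in $\ell^\infty(\mathcal C)$, and so is the empirical process of the complete pairs (van der Vaart and Wellner (1996), section 2.8). By Anderson's inequality, the bound exists and its law is continuous.

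Corollary 3.2 now shows that the bound of [VW] is attained in $\ell^\infty(\mathcal C)$, locally uniformly at every η, with no smoothness assumption. The preliminary estimator here is typically not Borel measurable, which the theorem permits. Efficient sieve estimators based on a combination of direct and indirect observations were constructed by Bickel and Ritov (1993).

## 5. Proofs for Section 1

**Proof of lemma 1.1.** A. Put $\kappa=b^*\nu$ and $\sigma^2=\operatorname{Var}b^*\mathbb Z_P$. Let $S_n$ be the measurable cover of $b^*T_n$ under $\mu^n$. It is also a measurable cover under each $Q^n$. By [VW], lemma 1.2(xiii), $\sqrt n(S_n-\kappa(Q_n))\Rightarrow N(0,\sigma^2)$ locally uniformly at $P$.

Suppose that $Q_m\ne Q_m'$ both tend to $P$ and that
$$\Delta_m=\kappa(Q_m')-\kappa(Q_m)\ge cH(Q_m,Q_m')$$
for some $c>0$. Since $\Delta_m\to0$, we may pass to a subsequence and choose strictly increasing $n_m$ with $\sqrt{n_m}\,\Delta_m\to1$. Under $Q_m$ and $Q_m'$, the statistic $\sqrt{n_m}(S_{n_m}-\kappa(Q_m))$ then has the limits $N(0,\sigma^2)$ and $N(1,\sigma^2)$ respectively.

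The Hellinger affinity does not decrease on passing to a statistic, and it is weakly upper semicontinuous. Therefore
$$e^{-1/(2c^2)}\le\limsup_m\big(1-\tfrac12H^2(Q_m,Q_m')\big)^{n_m}\le e^{-1/(8\sigma^2)},$$
where the right side is read as 0 if $\sigma=0$. Hence $c\le2\sigma$.

B. Let $P_m\to P$ in $\mathcal P_0$. By [VW], corollary 1.5, there are strictly increasing $n_m$ such that, under $P_m$, the bounded Lipschitz distance from $\sqrt{n_m}(T_{n_m}-\nu(P_m))$ to $\mathbb Z_{P_m}$ is at most $1/m$. By local uniformity at $P$, its distance to $\mathbb Z_P$ tends to zero as well. □

**Proof of lemma 1.2.** We use the following theorem on tests (Le Cam (1986), section 16.4). If $C$ and $C'$ are dominated convex sets of laws at $H$-distance at least $h$, there is a test $0\le\varphi\le1$ with
$$\sup_{Q\in C}Q^n\varphi+\sup_{Q'\in C'}Q'^n(1-\varphi)\le e^{-nh^2/2}.$$
Thresholding φ at $1/2$ gives a nonrandomized test with both error probabilities at most $2e^{-nh^2/2}$.

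Let $\Lambda=(\alpha/L)\mathbb Z^k\times\mathbb Z^d$, and choose $D\ge2$ with

$$2\sum_{z\in\Lambda,\ |z|>D-1}e^{-(|z|-1)^2/2}\le\alpha/2. \tag{a}$$

This choice depends only on $k,d,L,\alpha$. For $z=(v,a)\in\Lambda$ define the cells
$$C_z=\{Q\in\mathcal P:\ \sqrt n\,\theta(Q)/L=v,\ \ \sqrt n\,r(Q)/\varepsilon\in a+[0,1)^d\},\qquad C_z^-=C_z\cap U(P,3\rho).$$
They are convex, by (M1) and the convexity of $H^2(\cdot,P)$. Retain only those $z$ for which $C_z$ contains a law satisfying (1.3). Their number $M_n$ grows at most polynomially in $n$.

Let $Q\in C_z$ and $Q'\in C_{z'}^-$. If $Q\notin U(P,4\rho)$, then $H(Q,Q')\ge\rho$. Otherwise the Lipschitz hypotheses give $\sqrt n\,H(Q,Q')\ge|z-z'|-1$. Hence, for each ordered pair of retained indices with $|z-z'|>D-1$ and $C_{z'}^-\ne\emptyset$, there is a nonrandomized test between $C_z$ and $C_{z'}^-$ whose error probabilities are at most

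$$2e^{-(|z-z'|-1)^2/2}+2e^{-n\rho^2/2}. \tag{b}$$

By (a), the sum of (b) over either index, with the other fixed, is at most $\alpha/2+2M_ne^{-n\rho^2/2}$. For large $n$ this is at most α.

Say that a retained index $z'$ *survives* if $C_{z'}^-$ is nonempty and is accepted in each of its tests against the cells $C_z$. If no index survives, put $\hat r=\dagger$. Otherwise let $(v',a')$ be the first survivor in some fixed order, and put $\hat r=\varepsilon a'/\sqrt n$.

Let $Q$ satisfy (1.3), and let $C_{z_0}$ be its cell. An index $z'$ with $|z'-z_0|>D-1$ can survive only if the test between $C_{z_0}$ and $C_{z'}^-$ errs. So with probability at least $1-\alpha$, every survivor lies within $D-1$ of $z_0$. On that event, either $\hat r=\dagger$ or $\sqrt n\,|\hat r-r(Q)|\le D\varepsilon$. This proves A.

If moreover $Q\in U(P,3\rho)$, then $Q\in C_{z_0}^-$. The index $z_0$ then survives unless one of the tests between some $C_z$ and $C_{z_0}^-$ errs, which has probability at most α. This proves B. □

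## BIBLIOGRAPHY

Bickel, P. J. (1982). "On adaptive estimation," *Ann. Statist.*, vol. 10, pp. 647–671.

Bickel, P. J. and Ritov, Y. (1993). "Efficient estimation using both direct and indirect observations," *Theory Probab. Appl.*, vol. 38.

Birgé, L. (1983). "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. verw. Geb.*, vol. 65, pp. 181–237.

Birgé, L. (2006). "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, pp. 273–325.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*, Springer, New York.

Donoho, D. L. and Liu, R. C. (1991). "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, pp. 633–667.

Juditsky, A. B. and Nemirovski, A. S. (2009). "Nonparametric estimation by convex programming," *Ann. Statist.*, vol. 37, pp. 2278–2300.

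Klaassen, C. A. J. (1987). "Consistent estimation of the influence function of locally asymptotically linear estimators," *Ann. Statist.*, vol. 15, pp. 1548–1562.

Klaassen, C. A. J. and Putter, H. (2005). "Efficient estimation of Banach parameters in semiparametric models," *Ann. Statist.*, vol. 33, pp. 307–346.

Laan, M. J. van der (1995). "An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models," *Bernoulli*, vol. 1, pp. 335–341.

Le Cam, L. (1973). "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, pp. 38–53.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*, Springer, New York.

Le Cam, L. and Yang, G. L. (1988). "On the preservation of local asymptotic normality under information loss," *Ann. Statist.*, vol. 16, pp. 483–520.

Luedtke, A. and Chung, I. (2024). "One-step estimation of differentiable Hilbert-valued parameters," *Ann. Statist.*, vol. 52; arXiv:2303.16711.

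Michael, E. (1956). "Continuous selections, I," *Ann. of Math.*, vol. 63, pp. 361–382.

Polyanskiy, Y. and Wu, Y. (2019). "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Ritov, Y. and Bickel, P. J. (1990). "Achieving information bounds in non and semiparametric models," *Ann. Statist.*, vol. 18, pp. 925–938.

Tsiatis, A. A. and Ma, Y. (2004). "Locally efficient semiparametric estimators for functional measurement error models," *Biometrika*, vol. 91, pp. 835–848.

Vaart, A. W. van der (1991). "On differentiable functionals," *Ann. Statist.*, vol. 19, pp. 178–204.

Vaart, A. W. van der (1996). "Efficient maximum likelihood estimation in semiparametric mixture models," *Ann. Statist.*, vol. 24, pp. 862–878.

Vaart, A. W. van der (1998). *Asymptotic Statistics*, Cambridge University Press, Cambridge.

[VW] Vaart, A. W. van der and Wellner, J. A. (1989). "Prohorov and continuous mapping theorems in the Hoffmann-Jørgensen weak convergence theory, with applications to convolution and asymptotic minimax theorems," Technical Report, Department of Statistics, University of Washington.

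Vaart, A. W. van der and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

Yatracos, Y. G. (1985). "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, pp. 768–774.
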